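\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\D}{\mathcal D}
\def\hat{\widehat}

\title{Efficient Collaborative Analysis for Many A/B Testing Experiments\\ with a Shared User Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user's outcomes in different A/B tests are linked by the individual effect of that user. For two tests with known variance components, Zhang, Kang and Deng proposed collaborative estimators that are asymptotically best among linear unbiased estimators. We construct an estimator that is asymptotically best among all regular estimators, uses no knowledge of the distributions, and allows $K=o(n)$ tests, where $n$ is the size of the test of interest. The overlap between tests is any fixed pattern, and a user may take part in any number of them. The test of interest is randomized by fair coins and follows the additive user-effect model, with finite variances and noise of finite Fisher information. The other outcomes are independent given the user effect. Each is either additive with uniformly regular noise, or has boundedly many levels and a monotone likelihood ratio. The second type includes every binary outcome with a monotone response curve. The condition $K=o(n)$ cannot be relaxed to $K\le\delta n$ for any $\delta>0$. Without monotonicity the result fails already for $K=O(\log n)$. The estimator uses an exhaustive search, so the results concern statistical efficiency only.
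\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

On a large online platform, one user can be enrolled in hundreds of experiments at the same time \cite{gupta}. The user's outcomes in the other experiments say something about the user, and this can reduce the noise in the experiment being analyzed. Zhang, Kang and Deng \cite{zkd} formalized the idea through the model
\begin{equation}\label{eq:model}
y_{i,k}=u_i+\alpha_k+x_{i,k}\beta_k+\epsilon_{i,k},\qquad x_{i,k}\in\{-1,1\},
\end{equation}
where the effect $u_i$ of user $i$ has variance $\tau^2$ and the noise of experiment $k$ has variance $\sigma_k^2$. Their main result, Proposition 2 of \cite{zkd}, concerns two partially paired experiments with known variances. It states that their collaborative estimators are asymptotically best linear unbiased and jointly normal. They study binary and count outcomes by simulation, and leave multiple experiments for future work.

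This raises two questions. What is the best possible accuracy when estimators need not be linear? For how many experiments can that accuracy be reached when all distributions are unknown? The second question is the harder one. With many experiments, no two users need share a participation pattern. The useful information about a user may also be spread over many outcomes, each of which says very little.

\subsection{Related Literature}

The closest work is \cite{zkd}. Estimating a location or regression parameter as well as if the error law were known is the classical subject of adaptive estimation \cite{stone,bickel,schick}. Semiparametric efficiency has also been studied for panel data \cite{pss} and for a single randomized experiment \cite{athey}. Our one-step update with sample splitting comes from this literature. We fit scores with the criterion of Cox \cite{cox} and Hyv\"arinen \cite{hyv}, which is a form of Huber's variational formula for Fisher information \cite{huber}.

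The other outcomes can be regarded as partly missing covariates. Adjusting within each missingness pattern needs many users per pattern \cite{zhao}, and pattern-by-pattern prediction has a worst-case cost exponential in the dimension \cite{ayme}. Linear methods in growing dimension are studied in \cite{tan,risebrow}, and cross-fitted adjustment in \cite{wager}. Hosseini \cite{hosseini} treats a different aspect of overlapping experiments, the interaction of their treatments.

Our ordered outcomes form a monotone latent variable model, as in item response theory \cite{holland}. There the response curves can be estimated consistently when they are smooth and the test becomes long \cite{douglas}. In our setting they may be discontinuous and need not be identifiable.

\subsection{Our Contribution and Paper Outline}

Our main result is Proposition \ref{prop:main}. Under the assumptions listed in the abstract, a single estimator attains the information bound of an oracle that knows everything except $\beta_1$, whenever $K=o(n)$. Compared with \cite{zkd}, the competitors are all regular estimators, no variance is known, $K$ grows, and the other outcomes may be of mixed types. In model \eqref{eq:model} with positive variances, the bound is strictly below the best linear variance unless all the laws involved are normal. Proposition \ref{prop:sharp} shows that the range $K=o(n)$ is the largest possible.

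The new ingredient is Lemma \ref{lem:votes}. It shows that the signs of a bounded number of additive statistics are nearly sufficient for decisions about the user effect. This number does not depend on $K$, on the pattern, or on the response curves. We know of no earlier adaptivity result with this uniformity. The case of fixed $K$ follows classical lines, and we include it for a direct comparison with \cite{zkd}.

Section \ref{sec:fixed} defines the estimator and treats fixed $K$. Section \ref{sec:many} treats many experiments. Section \ref{sec:ex} gives two examples and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Collaborative Analysis of a Fixed Number of A/B Tests}\label{sec:fixed}

Experiment 1 is the target, and $i=1,\dots,n$ are the users whose outcome in it is observed. We write $y_i,x_i,\beta,\epsilon_i$ for $y_{i,1},x_{i,1},\beta_1,\epsilon_{i,1}$. Let $S_i\subseteq\{2,\dots,K\}$ be the set of other experiments in which user $i$ has an outcome, and put
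\[
e_i=y_i-x_i\beta=\alpha_1+u_i+\epsilon_i,\qquad z_i=\big(S_i,(x_{i,k},y_{i,k})_{k\in S_i}\big).
\]
We call $(S_i,(x_{i,k})_{k\in S_i})$ the \emph{configuration} of user $i$.

\begin{assumption}\label{ass:model}
Users are independent, and their configurations are arbitrary and nonrandom. The target follows \eqref{eq:model} with $u_i\sim G$ and $\epsilon_i\sim F$. Here $\alpha_1,G,F$ do not depend on $n$, and $G,F$ have finite variances. Given $u_i$, the real outcomes $y_{i,k}$, $k\in S_i$, are independent with response laws $Q_{k,x_{i,k}}(\cdot\mid u_i)$. The sign $x_i$ is uniform, and $x_i$, $\epsilon_i$ and $(u_i,z_i)$ are independent.
\end{assumption}

All of $\alpha_1,G,F$ and $Q_{k,x}$ are unknown. Model \eqref{eq:model} for all $K$ experiments is a special case.

\subsection{Analysis of Overlapping A/B Tests}

\paragraph{Linear Analysis:}
Suppose that \eqref{eq:model} holds for all experiments, with positive variances. The best linear predictor of $e_i$ from the other outcomes has error variance
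\[
v_i=\sigma_1^2+\Big(\tau^{-2}+\sum_{k\in S_i}\sigma_k^{-2}\Big)^{-1}.
\]
The diagonal entry for $\beta$ in the weighted least squares information matrix is $\sum_iv_i^{-1}$. Hence every linear unbiased estimator has variance at least
$V_{\rm lin}=(\sum_iv_i^{-1})^{-1}$. For $K=2$ this is the variance formula (15) of \cite{zkd}.

\paragraph{Oracle Analysis:}
The Fisher information of a law $H$ on $\mathbb R$ is
\begin{equation}\label{eq:huber}
I(H)=\sup_{\psi\in C_c^1}\int(2\psi'-\psi^2)\,dH .
\end{equation}
It is finite exactly when $H$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral \cite[Section 4.4]{huber}. Let $H_i(\cdot\mid z_i)$ be the conditional law of $e_i$, and define
\[
J_i=\E\, I\big(H_i(\cdot\mid z_i)\big),\qquad J=\sum_{i=1}^nJ_i .
\]
When $J_i<\infty$, let $\psi_i^*$ be the score $-p'/p$ of $H_i(\cdot\mid z_i)$, evaluated at $e_i$. If everything but $\beta$ is known, the score for $\beta$ is $\sum_ix_i\psi_i^*$ and the information is $J$.

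\begin{lemma}\label{lem:compare}
Under Assumption \ref{ass:model}, $J_i\ge1/\E\,\Var(e_i\mid z_i)$. If \eqref{eq:model} holds for all experiments with positive variances, then $J_i\ge v_i^{-1}$, and so $J^{-1}\le V_{\rm lin}$. In that case $J_i=v_i^{-1}$ if and only if $u_i$, $\epsilon_i$ and all $\epsilon_{i,k}$, $k\in S_i$, are normal.
\end{lemma}

\paragraph{Proposed Collaborative Analysis:}
Fix functions $\psi_1=0,\psi_2,\dots$ in $C_c^\infty(\mathbb R)$ that are dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Put $g_m=2\psi_m'-\psi_m^2$. We use $z_i$ to choose one of these functions as the score of user $i$.

For an integer $M\ge1$, let $q_M(y)$ be $y$ clipped to $[-M,M]$ and rounded down to a multiple of $2^{-M}$. A \emph{vote} is a function of $z=(S,(x_k,y_k)_{k\in S})$ of the form
\[
1\Big\{\theta_0+\sum_{k\in S}\theta_k\big(x_k,q_M(y_k)\big)>0\Big\},
\]
where $\theta_0$ is a real number and $\theta_2,\dots,\theta_K$ are real functions. Let $\D_M$ be the set of rules $d:z\mapsto\{1,\dots,M\}$ that are functions of $M$ votes. These finite sets increase with $M$.

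Let $B_M\ge1$ bound $\psi_m,\psi_m',\psi_m''$ for $m\le M$, and put $\gamma_n=(K/n)\{1+\log(n/K)\}$. If $K=o(n)$ then $\gamma_n\to0$. We can then choose $M=M_n$, as a function of $n$ and $K$ only, such that
\begin{equation}\label{eq:M}
M\to\infty\qquad\text{and}\qquad4^MB_M^4\gamma_n\to0 .
\end{equation}
The procedure is as follows.
\begin{itemize}
\item[\bf Step 1.] Split the users into folds $T_1,T_2$ by independent fair coins.
\item[\bf Step 2.] In fold $T_a$, let $\tilde\beta_a$ be half the difference of the two arm means of $y_i$, or $0$ if an arm is empty.
\item[\bf Step 3.] Let $\hat d_a$ maximize $\sum_{i\in T_a}g_{d(z_i)}(y_i-x_i\tilde\beta_a)$ over $d\in\D_M$.
\item[\bf Step 4.] For user $i$, let $a(i)$ be the index of the fold not containing $i$. Put $\hat\psi_i=\psi_{\hat d_{a(i)}(z_i)}$ and $\hat e_i=y_i-x_i\tilde\beta_{a(i)}$. Report
\[
\hat J=\sum_{i=1}^n\hat\psi_i'(\hat e_i),\qquad
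\hat\beta=\hat J^{-1}\sum_{i=1}^n\big\{x_i\hat\psi_i(\hat e_i)+\tilde\beta_{a(i)}\hat\psi_i'(\hat e_i)\big\},
\]
with $\hat\beta=0$ if $\hat J\le0$.
\end{itemize}

\subsection{Properties of the Estimator for a Fixed Number of Tests}

We say that $\hat\beta$ is \emph{efficient} if the following two statements hold.
\begin{itemize}
\item[(E1)] For any sequence of values of $\beta$, we have $\hat J/J\to1$ in probability and
\[
\sqrt J(\hat\beta-\beta)=J^{-1/2}\sum_ix_i\psi_i^*+o_p(1)\xrightarrow{d}\mathcal N(0,1).
\]
\item[(E2)] Let $\bar\beta_n$ be any estimator, possibly using the true $\alpha_1,G,F,Q_{k,x}$. Suppose it is regular, meaning that $\sqrt J(\bar\beta_n-\beta_n)$ has the same limit law under $\beta_n=\beta+h/\sqrt J$ for every $h$. Then this limit is the convolution of $\mathcal N(0,1)$ with some law.
\end{itemize}

\begin{proposition}\label{prop:fixed}
Let Assumption \ref{ass:model} hold, with $K$ and the response laws not depending on $n$.
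\begin{itemize}
\item[(i)] If $J_i<\infty$ for all configurations that occur, then $\hat\beta$ is efficient.
\item[(ii)] If the proportion of users with $J_i=\infty$ is bounded away from zero, then $\sqrt n(\hat\beta-\beta)\to0$ in probability.
\end{itemize}
\end{proposition}

Consider the setting of \cite{zkd}: model \eqref{eq:model} with $K=2$, positive variances, and a positive limiting proportion of paired users. Since $I$ is convex by \eqref{eq:huber}, paired users have the larger $J_i$, so one of (i) and (ii) applies. By Lemma \ref{lem:compare}, the asymptotic variance of $\hat\beta$ equals $V_{\rm lin}$ when all three laws are normal, and is strictly smaller otherwise.

\emph{Remark 1.} Our design assumption differs from that of \cite{zkd}, which asks only for imbalances of order $o(n)$ and names independent randomization as one way to obtain them. We require randomization of the target and place no condition on the other designs.

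\section{Collaborative Analysis of Many Partially Overlapping A/B Tests}\label{sec:many}

We now let $K$, the configurations and the response laws change with $n$.

\begin{assumption}\label{ass:size}
$K/n\to0$ and $I(F)<\infty$.
\end{assumption}

\begin{assumption}\label{ass:types}
There is an integer $\kappa\ge1$, not depending on $n$, such that each response law $Q_{k,x}$, $k\ge2$, is of one of two types.
\begin{itemize}
\item[(A)] \emph{Additive.} The outcome is $u+\xi$, where $\xi$ is independent of $u$, $\E\xi^2\le\kappa$, and $\xi$ has a density whose total variation, as a function on $\mathbb R$, is at most $\kappa$.
\item[(O)] \emph{Ordered.} The outcome lies in $\{0,\dots,\kappa\}$. After possibly reversing the order of these values, its probabilities satisfy
\[
p(y\mid u)\,p(y'\mid u')\ge p(y'\mid u)\,p(y\mid u')\qquad\text{for }y<y',\ u<u'.
\]
\end{itemize}
\end{assumption}

Type (A) covers \eqref{eq:model}, with $\xi=\alpha_k+x\beta_k+\epsilon_{i,k}$. Type (O) covers every binary outcome whose success probability is monotone in $u$, however flat or discontinuous. It also covers bounded counts obtained by cutting \eqref{eq:model} at fixed thresholds, if the noise is log-concave \cite{karlin}. The estimator needs to know neither $\kappa$ nor the types.

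\begin{lemma}\label{lem:votes}
Let $U_1,\dots,U_m\in L^1(G)$ and $\eta>0$. There is an $M$, depending only on $U_1,\dots,U_m$, $G$, $\kappa$ and $\eta$, with the following property. For every $K$ and all response laws satisfying Assumption \ref{ass:types}, there is a rule $d\in\D_M$ with values in $\{1,\dots,m\}$ such that
\[
\E\,U_{d(z)}(u)\ge\E\max_{l\le m}\E\{U_l(u)\mid z\}-\eta
\]
simultaneously for all configurations, where $(u,z)$ is generated as in Assumption \ref{ass:model}.
\end{lemma}

The proof cuts the range of $u$ into small cells. On a cell where the law of $z$ hardly changes, one grid point can stand for the whole cell. Where the law changes across many neighboring cells, monotonicity makes the changes accumulate, and likelihood ratios at grid points locate $u$.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{ass:model}--\ref{ass:types}, $\hat\beta$ is efficient.
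\end{proposition}

The proposition holds along every sequence of configurations and response laws allowed by the assumptions. The convergence is therefore uniform over them. Joint inference for several experiments takes the same form as in \cite{zkd}.

\begin{corollary}\label{cor:joint}
Fix $r$. Suppose that experiments $1,\dots,r$ follow \eqref{eq:model} and are randomized by independent fair coins. Suppose that each one, taken as the target given the other assignments, satisfies the hypotheses of Proposition \ref{prop:fixed}(i) or Proposition \ref{prop:main}. Let $\hat\beta_k,\hat J^{(k)}$ be the resulting estimates. Then $\big(\sqrt{\hat J^{(k)}}(\hat\beta_k-\beta_k)\big)_{k\le r}\to\mathcal N_r(0,I_r)$ in distribution.
\end{corollary}

Both the growth condition and the ordering condition are needed. Call an estimator $\bar\beta_n$ \emph{adaptive} over a class of response laws if $\sqrt J(\bar\beta_n-\beta_n)\to\mathcal N(0,1)$ under $\beta_n=h/\sqrt n$, for every $h$ and every sequence of laws in the class.

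\begin{proposition}\label{prop:sharp}
Let Assumption \ref{ass:model} hold, with $G=F=\mathcal N(0,1)$ and $\alpha_1=0$ known.
\begin{itemize}
\item[(i)] For every $\delta>0$ there are configurations, with $K\le\delta n$ for large $n$, for which no estimator is adaptive over normal response laws of type (A) with $\kappa=2$.
\item[(ii)] Let $K=\lceil3\log_2n\rceil+2$, with every user in every experiment. No estimator is adaptive over binary response laws that are not required to be monotone.
\end{itemize}
\end{proposition}

Finally, the target itself may be binary or a count. The estimand is then $\beta=\E x_iy_i$, half the difference of the arm means. Every estimator $n^{-1}\sum_ix_i\{y_i-\mu_i(z_i)\}$ with fixed square-integrable functions $\mu_i$ is unbiased. Its variance is $n^{-2}\sum_i[\E\{y_i-\mu_i(z_i)\}^2-\beta^2]$, which is smallest for the oracle
\[
\beta^\circ=n^{-1}\sum_ix_i\{y_i-\E(y_i\mid z_i)\}.
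\]
Enumerate the rationals as $c_1=0,c_2,\dots$, and let $B_M$ also bound $|c_m|$ for $m\le M$. Let $\check d_a$ minimize $\sum_{i\in T_a}(y_i-c_{d(z_i)})^2$ over $\D_M$, and put
$\check\beta=n^{-1}\sum_ix_i(y_i-c_{\check d_{a(i)}(z_i)})$.

\begin{proposition}\label{prop:binary}
In Assumption \ref{ass:model}, replace the additive model for the target by any fixed conditional law of $y_i$ given $(u_i,x_i)$, with $\E y_i^2<\infty$ and $y_i$ independent of $z_i$ given $(u_i,x_i)$. If Assumption \ref{ass:types} holds and $K=o(n)$, then $\check\beta$ is exactly unbiased and $n\,\E(\check\beta-\beta^\circ)^2\to0$.
\end{proposition}

This is optimality among the regression adjustments above. We do not claim (E2) for $\check\beta$.

\section{Two Examples}\label{sec:ex}

\paragraph{Two kinds of users.}
Take \eqref{eq:model} with $K=2$, standard normal noise, $u_i=\pm3$ with equal probability, and 70\% of users paired. Then $V_{\rm lin}^{-1}=n(0.7\cdot10/19+0.3/10)<0.399n$. By \eqref{eq:proj} below, $J_i=1-\E\,\Var(u_i\mid e_i,z_i)$. Guessing $u_i$ from the sign of $e_i-\alpha_1$ gives $J_i\ge1-36\Phi(-3)>0.951$, where $\Phi$ is the standard normal distribution function. The asymptotic variance of $\hat\beta$ is thus below $0.42\,V_{\rm lin}$.

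\paragraph{Many binary outcomes.}
Let $u_i\sim\mathcal N(0,9)$ and let all noises be standard normal. Suppose each user has $s$ other outcomes $1\{u_i+\epsilon_{i,k}>0\}$, where $s\to\infty$ and $K=o(n)$. Their average tends to $\Phi(u_i)$, so $J/n\to1$. The squared correlation of $u_i$ and $\Phi(u_i)$ is $0.9/\arcsin0.9$. The best linear predictor of $e_i$ therefore has limiting error variance $1+9(1-0.9/\arcsin0.9)\approx2.77$. Linear adjustment needs about $2.77$ times as many users, although every latent law is normal.

\section{Conclusion and Discussion}\label{sec:con}

Under a shared user effect and Assumptions \ref{ass:model}--\ref{ass:types}, collaborative analysis reaches the full information bound with up to $o(n)$ experiments, however many of them each user joins.

Several questions remain open. Step 3 is an exhaustive search, whereas the estimator of \cite{zkd} takes linear time, and we do not know whether a polynomial-time estimator can cover the whole range $K=o(n)$. Our results are asymptotic and give no rate of approach to the bound. Participation that depends on $u_i$ is not covered. Neither is the exact efficiency bound for a non-additive target.

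\appendix
\section{Appendix}

Throughout, $C$ is an absolute constant and $\TV$ is total variation distance.

\subsection{Proof of Lemma \ref{lem:compare}}

The Cram\'er--Rao inequality gives $I(H)\ge1/\Var(H)$, with equality at a finite positive variance only for normal $H$. By Jensen's inequality,
\[
J_i\ge\E\frac1{\Var(e_i\mid z_i)}\ge\frac1{\E\,\Var(e_i\mid z_i)}.
\]
In model \eqref{eq:model} the last term is at least $1/v_i$. Equality throughout forces $H_i(\cdot\mid z_i)$ to be normal, with variance $v_i$ and mean equal to the best linear predictor. The linear prediction error is then normal. Up to a constant, it is a linear combination of the independent variables $u_i,\epsilon_i,\epsilon_{i,k}$ with nonzero coefficients. By Cram\'er's decomposition theorem, each of them is normal. The converse is immediate.

\subsection{Proof of Lemma \ref{lem:votes}}

Call $\E U_{d(z)}(u)$ the utility of a rule $d$. The best utility over all measurable rules is $\E\max_l\E\{U_l(u)\mid z\}$. It suffices to come within $C\eta$ of it, and we may take $1/\eta$ to be an integer greater than $1$.

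\paragraph{Step 1: reductions.}
Changing the $U_l$ changes every utility by at most the sum of the $L^1(G)$ errors. We may therefore assume that they are bounded and Lipschitz. After a common affine change, $0\le U_l\le1$ and each $U_l$ is $1$-Lipschitz. Let $l^*(s)$ maximize $U_l(s)$. Then
\begin{equation}\label{eq:plug}
U_{l^*(s)}(u)\ge\max_lU_l(u)-2|s-u| .
\end{equation}

A change of $\eta$ in total variation in the law of $(u,z)$ changes every utility by at most $\eta$. Restrict the quantile level of $u$ to $[\eta/2,1-\eta/2]$. We may then write $u=t(v)$, where $v$ is uniform on $[0,1]$, $t$ is nondecreasing and $|t|\le R$. Here $R\ge1$ depends only on $G$ and $\eta$.

We may also assume that all probabilities of type (O) are positive. Indeed, pass each such outcome through the Markov kernel proportional to $\exp\{-\lambda(y-y')^2\}$ on $\{0,\dots,\kappa\}$. Its $2\times2$ minors are nonnegative, so (O) is preserved by the Cauchy--Binet formula. For large $\lambda$, each response law moves by at most $\eta/K$ in total variation. The value of $M$ will not depend on $\lambda$.

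Put $N_0=\lceil\kappa/\eta^2\rceil$. Given $|u|\le R$, an outcome of type (A) has $\E(y^2\mid u)\le2R^2+2\kappa$. Hence we can choose $M_0\ge\kappa$, depending only on $\eta,R,\kappa$, such that $q=q_{M_0}$ satisfies
\begin{equation}\label{eq:quant}
\E\big(|q(y)-y|\ \big|\ u\big)\le\eta,\qquad
\kappa2^{-M_0}+\Pr(|y|\ge M_0-1\mid u)\le\eta/N_0 .
\end{equation}
The map $q$ leaves outcomes of type (O) unchanged. Let $N$ be the number of outcomes of type (A) in the configuration. One vote decides whether $N\ge N_0$.

\paragraph{Step 2: many additive outcomes.}
Suppose $N\ge N_0$. Let $\nu_{k,x}$ be the mean of $\xi$ under $Q_{k,x}$. Let $\bar u$ be the average of $q(y_k)-\nu_{k,x_k}$ over the additive outcomes. Then $\E|\bar u-u|\le\eta+\sqrt{\kappa/N}\le2\eta$.

The event $\bar u>j\eta$ is a vote, because it says that the sum of $q(y_k)-\nu_{k,x_k}-j\eta$ is positive. These votes, for integers $|j|\le R/\eta+1$, determine a point $s$ within $\eta$ of the projection of $\bar u$ on $[-R,R]$. The rule outputs $l^*(s)$, and by \eqref{eq:plug} it loses at most $6\eta$.

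\paragraph{Step 3: few additive outcomes.}
From now on $N<N_0$. Redraw each additive outcome uniformly within its level set of $q$, using any fixed law on the two unbounded level sets. By \eqref{eq:quant} and the bound on the variation of the density, this moves the law of $(u,z)$ by at most $\eta$. So the best rule based on the rounded data loses at most $\eta$, and we let $z$ denote the rounded data.

Mix each rounded additive response law with the uniform law on the range of $q$, giving the latter weight $\eta/N_0$. This moves the law of $(u,z)$ by at most $\eta$ and makes all probabilities positive. Let $d^\circ$ be the best rule in the resulting model.

Write $P_v=P_v^{\rm A}\otimes P_v^{\rm O}$ for the law of $z$ given $v$, split by type. The bound on the variation of the densities gives
\begin{equation}\label{eq:lip}
\TV(P_v^{\rm A},P_w^{\rm A})\le\kappa N_0|t(v)-t(w)| .
\end{equation}

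\paragraph{Step 4: two consequences of ordering.}
Let $\rho(v,w)=\sum_z\{P_v^{\rm O}(z)P_w^{\rm O}(z)\}^{1/2}$, the sum running over the values of the ordered outcomes. This affinity is the product of the affinities $\rho_k(v,w)\in(0,1]$ of the single outcomes. We claim that
\begin{equation}\label{eq:submult}
\rho(v,v'')\le\rho(v,v')\,\rho(v',v'')\qquad\text{for }v\le v'\le v''.
\end{equation}
It suffices to treat one outcome. Let $a,b,c$ be the vectors of square roots of its probabilities at $v,v',v''$. The Binet--Cauchy identity reads
\[
(a^\top c)(b^\top b)-(a^\top b)(b^\top c)=\sum_{y<y'}(a_yb_{y'}-a_{y'}b_y)(c_yb_{y'}-c_{y'}b_y).
\]
By (O), in each term the first factor is nonnegative and the second is nonpositive. As $b^\top b=1$, \eqref{eq:submult} follows.

For $v<v'$ let $E(v,v')$ be the event $P_{v'}^{\rm O}(z)>P_v^{\rm O}(z)$. Taking logarithms shows that it is a vote. We claim that
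\begin{equation}\label{eq:test}
P_w\{E(v,v')\}\le\rho(v,v')\ \text{ for }w\le v,\qquad
P_w\{E(v,v')^c\}\le\rho(v,v')\ \text{ for }w\ge v'.
\end{equation}
By (O), the function $\zeta_k(y)=\{p_k(y\mid t(v'))/p_k(y\mid t(v))\}^{1/2}$ is nondecreasing, and $y_k$ is stochastically nondecreasing in $u$. Hence $\E_w\zeta_k\le\E_v\zeta_k=\rho_k(v,v')$ for $w\le v$. Likewise $\E_w\zeta_k^{-1}\le\E_{v'}\zeta_k^{-1}=\rho_k(v,v')$ for $w\ge v'$. Markov's inequality for $\prod_k\zeta_k$ and for its inverse gives \eqref{eq:test}.

\paragraph{Step 5: the grid.}
Choose integers $b,L,r$, in this order, with
\[
b\ge2R/\eta,\qquad(1-\eta^2)^L\le\eta/b,\qquad r\ge\max(2L/\eta,\ \kappa N_0).
\]
Cut $[0,1]$ into $b$ equal blocks and each block into $r$ equal cells. Call a cell $[w,w']$ \emph{steep} if $\rho(w,w')<1-\eta^2$, and \emph{flat} otherwise. This depends on the configuration. It is decided by one vote, because $\log\rho$ is a sum over $k\in S$.

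Let $v^-$ be the left endpoint of the cell containing $v$. Since $t$ is monotone,
\begin{equation}\label{eq:width}
\E|t(v)-t(v^-)|\le2R/(br)\le\eta/(\kappa N_0).
\end{equation}
On a flat cell, \eqref{eq:submult} gives $\rho(v^-,v)\ge1-\eta^2$, so $\TV(P_v^{\rm O},P_{v^-}^{\rm O})\le\sqrt2\,\eta$. With \eqref{eq:lip} and \eqref{eq:width} we get
\begin{equation}\label{eq:flat}
\E\big[1\{v\text{ lies in a flat cell}\}\,\TV(P_v,P_{v^-})\big]\le3\eta .
\end{equation}

Consider a block $[a_0,a_1]$ with more than $2L$ steep cells. Let $a_0'$ be the right endpoint of its $L$-th steep cell from the left. Let $a_1'$ be the left endpoint of its $L$-th steep cell from the right. Call $[a_0',a_1']$ its \emph{core}. By \eqref{eq:submult}, both $\rho(a_0,a_0')$ and $\rho(a_1',a_1)$ are at most $\eta/b$. Say that the block is \emph{flagged} if $E(a_0,a_0')$ holds and $E(a_1',a_1)$ fails. Other blocks have no core and are never flagged. From \eqref{eq:test} and the choice of $r$ we obtain three facts.
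\begin{itemize}
\item[(a)] The probability that some block not containing $v$ is flagged is at most $\eta$.
\item[(b)] The probability that $v$ lies in a core and no block is flagged is at most $2\eta$.
\item[(c)] The steep cells outside the cores have total length at most $2L/r\le\eta$.
\end{itemize}

\paragraph{Step 6: the rule.}
If some block is flagged, let $d(z)=l^*(t(a_0))$, where $[a_0,a_1]$ is the first flagged block. The expected increment of $t$ over the block containing $v$ is at most $2R/b\le\eta$. By (a) and \eqref{eq:plug}, this event contributes at most $3\eta$ to $\E\{U_{d^\circ(z)}(u)-U_{d(z)}(u)\}$.

Let $\mathcal Z$ be the event that no block is flagged, and let $W$ be the set of left endpoints of the flat cells. If $W$ is empty, put $d=1$ on $\mathcal Z$. Otherwise let $w^*$ be the first maximizer of $P_w(z)$ over $W$. Round each ratio $P_w(z)/P_{w^*}(z)$ up to a multiple $\omega_w$ of $\eta/(br)$. On $\mathcal Z$, let $d(z)$ maximize $\sum_{w\in W}\omega_wU_l(t(w))$ over $l$. The rounding errors sum to at most $\eta$, so
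\begin{equation}\label{eq:grid}
\sum_{w\in W}P_w(z)\big\{U_{d^\circ(z)}(t(w))-U_{d(z)}(t(w))\big\}\le\eta\sum_{w\in W}P_w(z),\qquad z\in\mathcal Z .
\end{equation}
Now consider $\E[1_{\mathcal Z}\{U_{d^\circ(z)}(u)-U_{d(z)}(u)\}]$. The steep cells contribute at most $3\eta$, by (b) and (c). On the flat cells, replace $v$ by $v^-$ both in the utilities and in $P_v$. By \eqref{eq:width} and \eqref{eq:flat} this costs at most $8\eta$. What remains is $(br)^{-1}$ times the sum over $z\in\mathcal Z$ of the left side of \eqref{eq:grid}, which is at most $\eta$. The total loss is thus at most $C\eta$.

The rule $d$ is a function of the following votes:
\begin{itemize}
\item the votes of Steps 1 and 2, and the steepness of each cell;
\item the events $E(w,w')$ for all grid points $w<w'$;
\item the events $P_w(z)>\{j\eta/(br)\}P_{w'}(z)$ for all grid points $w,w'$ and $1\le j\le br/\eta$.
\end{itemize}
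Neither this function nor the coefficients of the votes depend on the configuration. The number of votes depends only on $\eta,R,\kappa$. Taking $M$ at least as large as this number, $M_0$ and $m$ completes the proof.

\subsection{Proof of Propositions \ref{prop:fixed} and \ref{prop:main}}

For a nonrandom rule $d$, put
\[
\Gamma(d)=\frac1n\sum_i\E\,g_{d(z_i)}(e_i),\qquad A(d)=\frac1n\sum_i\E\,\psi'_{d(z_i)}(e_i).
\]
If $J<\infty$, integration by parts given $z_i$ shows that $\E\psi'_{d(z_i)}(e_i)=\E\{\psi_{d(z_i)}(e_i)\psi_i^*\}$. Hence
\begin{equation}\label{eq:gap}
\frac Jn-\Gamma(d)=\frac1n\sum_i\E\{\psi_{d(z_i)}(e_i)-\psi_i^*\}^2,\qquad
\Big|A(d)-\frac Jn\Big|^2\le\frac Jn\Big\{\frac Jn-\Gamma(d)\Big\}.
\end{equation}
If $I(F)<\infty$, let $f$ be the density of $F$ and $\phi=-f'/f$. Integration by parts in $\epsilon_i$ gives $\E\{\psi'(e_i)\mid z_i\}=\E\{\psi(e_i)\phi(\epsilon_i)\mid z_i\}$ for all $\psi\in C_c^1$. Therefore
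\begin{equation}\label{eq:proj}
J_i\le I(F),\qquad\psi_i^*=\E\{\phi(\epsilon_i)\mid e_i,z_i\}.
\end{equation}
So the variables $(\psi_i^*)^2$ are uniformly integrable in Proposition \ref{prop:main}. The same holds in Proposition \ref{prop:fixed}(i), where they have finitely many laws. In both cases $J/n$ is bounded above, and it is bounded away from zero by Lemma \ref{lem:compare}.

\paragraph{Step 1: approximation for fixed $K$.}
By \eqref{eq:huber} and monotone convergence,
\[
J_i=\lim_{m\to\infty}\E\max_{l\le m}\E\{g_l(e_i)\mid z_i\}.
\]
For fixed $m$, martingale convergence lets us replace $z_i$ by its version rounded by $q_{M_0}$, with an error that vanishes as $M_0\to\infty$. There are finitely many configurations. The rounded data are determined by the finitely many votes $1\{k\in S,\ x_k=x,\ q_{M_0}(y_k)=y\}$. Thus, in Proposition \ref{prop:fixed}(i),
\begin{equation}\label{eq:approx}
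J/n-\max_{d\in\D_M}\Gamma(d)\to0 .
\end{equation}
In Proposition \ref{prop:fixed}(ii), the same argument and $g_1=0$ give $\max_{\D_M}\Gamma\to\infty$.

\paragraph{Step 2: approximation for growing $K$.}
We prove \eqref{eq:approx} under the assumptions of Proposition \ref{prop:main}. Put $U_l(u)=\E g_l(\alpha_1+u+\epsilon_i)$, a bounded continuous function. For a law $\pi$, let
\[
\Psi(\pi)=I(F*\pi)=\int\frac{(f'*\pi)^2}{f*\pi},\qquad\Psi_m(\pi)=\max_{l\le m}\int U_l\,d\pi .
\]
The $\Psi_m$ are nonnegative and weakly continuous, and they increase to $\Psi\le I(F)$.

The function $\Psi$ is also weakly continuous. To see this, let $\pi_j\to\pi$ and put $f_2=\phi^2f$. Translation is continuous in $L^1$, so the convolutions of $f,f',f_2$ with $\pi_j$ converge in $L^1$. Any subsequence has a further subsequence along which they converge almost everywhere. By Cauchy--Schwarz, $(f'*\pi_j)^2/(f*\pi_j)\le f_2*\pi_j$. Also $f_2*\pi=0$ wherever $f*\pi=0$. So the integrands converge almost everywhere and are dominated by an $L^1$-convergent sequence. This gives $\Psi(\pi_j)\to\Psi(\pi)$.

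By Dini's theorem, $\Psi_m\to\Psi$ uniformly on each weakly compact set $\{\pi:\int u^2d\pi\le R\}$. The conditional law $\pi_{z_i}$ of $u_i$ lies outside this set with probability at most $\E u_i^2/R$, and $J_i=\E\Psi(\pi_{z_i})$. Hence for each $\eta>0$ there is an $m$, depending only on $\eta,\alpha_1,F,G$, with
\[
J_i\le\E\max_{l\le m}\E\{U_l(u_i)\mid z_i\}+\eta\qquad\text{for all }i .
\]
We have $\E g_{d(z_i)}(e_i)=\E U_{d(z_i)}(u_i)$. Lemma \ref{lem:votes} now gives $\max_{\D_M}\Gamma\ge J/n-2\eta$ once $M$ exceeds a constant free of $n$. This proves \eqref{eq:approx}.

\paragraph{Step 3: the rule can be learned.}
A vote is a homogeneous half-space in dimension at most $V=2K(M2^{M+1}+1)$. On $n$ points it takes at most $\exp[V\{1+\log(n/K)\}]$ patterns of values. This is Sauer's lemma if $V\le n$, and is trivial otherwise. There are $M^{2^M}$ functions of $M$ votes. So $\D_M$ has at most $\exp(C4^Mn\gamma_n)$ restrictions to $z_1,\dots,z_n$.

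Symmetrization and the maximal inequality for finitely many Rademacher sums give, for any functions $\varphi_1,\dots,\varphi_M$,
\begin{equation}\label{eq:ulln}
\E\max_{d\in\D_M}\Big|\frac2n\sum_{i\in T_a}\varphi_{d(z_i)}(e_i)-\frac1n\sum_{i=1}^n\E\varphi_{d(z_i)}(e_i)\Big|
\le C\Big\{4^M\gamma_n\,\E\max_{m\le M}\varphi_m(e_1)^2\Big\}^{1/2}.
\end{equation}
By \eqref{eq:M}, this tends to zero for $\varphi_m=g_m$ and for $\varphi_m=\psi_m'$. These functions are $4B_M^2$-Lipschitz. Also $\tilde\beta_a-\beta=O_p(n^{-1/2})$ uniformly in $\beta$, and $B_M^2=o(\sqrt n)$ because $\gamma_n\ge1/n$. So replacing $e_i$ by $y_i-x_i\tilde\beta_1$ or $y_i-x_i\tilde\beta_2$ changes the empirical averages by $o_p(1)$, uniformly in $d$. It follows that
\begin{equation}\label{eq:learn}
\Gamma(\hat d_a)\ge\max_{\D_M}\Gamma-o_p(1),\qquad
\hat J/n=\bar A+o_p(1),\qquad\text{where }\bar A=\{A(\hat d_1)+A(\hat d_2)\}/2 .
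\end{equation}

\paragraph{Step 4: proof of (E1) and of Proposition \ref{prop:fixed}(ii).}
Since $e_i=\hat e_i+x_i(\tilde\beta_{a(i)}-\beta)$, Taylor's formula gives, on $\{\hat J>0\}$,
\begin{equation}\label{eq:taylor}
\hat J(\hat\beta-\beta)=\sum_ix_i\hat\psi_i(e_i)+O_p(B_M),\qquad B_M=o(\sqrt n).
\end{equation}
Suppose that \eqref{eq:approx} holds. By \eqref{eq:gap} and \eqref{eq:learn}, $\hat J/J\to1$ in probability. Condition on the folds and on the data of $T_a$. The terms $x_i\{\hat\psi_i(e_i)-\psi_i^*\}$, $i\notin T_a$, are then independent with mean zero. By \eqref{eq:gap}, their variances sum to at most $J-n\Gamma(\hat d_a)=o_p(n)$. Hence the right side of \eqref{eq:taylor} equals $\sum_ix_i\psi_i^*+o_p(\sqrt n)$. Uniform integrability gives the Lindeberg condition, and (E1) follows.

In Proposition \ref{prop:fixed}(ii), $\Gamma(\hat d_a)\to\infty$ in probability, and so $A(\hat d_a)\ge\Gamma(\hat d_a)/2\to\infty$. Under the same conditioning, $\sum_{i\notin T_a}x_i\hat\psi_i(e_i)$ has mean zero and variance at most $n\{2A(\hat d_a)-\Gamma(\hat d_a)\}$. By \eqref{eq:learn} and \eqref{eq:taylor}, $\sqrt n(\hat\beta-\beta)=O_p(\bar A^{-1/2})=o_p(1)$.

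\paragraph{Step 5: proof of (E2).}
Let $\Lambda_{i,t}$ be the likelihood ratio of the data of user $i$ under $\beta+t$ against $\beta$. We show that, uniformly in $i$ and $n$,
\begin{equation}\label{eq:dqm}
\E\big(\sqrt{\Lambda_{i,t}}-1-tx_i\psi_i^*/2\big)^2=o(t^2),\qquad1-\E\Lambda_{i,t}=o(t^2).
\end{equation}
A location family with finite information $I$ is differentiable in quadratic mean, and it satisfies $\|\sqrt{p(\cdot-t)}-\sqrt p\|_2^2\le t^2I/4$. For fixed $K$, \eqref{eq:dqm} follows by dominated convergence in $z_i$, in each of the finitely many configurations.

For growing $K$ we use a uniform version of the argument that this differentiability survives loss of information \cite{lecam}. If $u_i$ were also observed, the ratio would be $L_t=f(\epsilon_i-tx_i)/f(\epsilon_i)$. It satisfies \eqref{eq:dqm} with $\phi(\epsilon_i)$ in place of $\psi_i^*$. Write $\|Y\|_*=\{\E(Y^2\mid x_i,y_i,z_i)\}^{1/2}$. Then $\Lambda_{i,t}-\|\sqrt{L_t}\|_*^2$ is nonnegative, with mean at most $1-\E L_t=o(t^2)$.

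Let $\phi_b$ be $\phi(\epsilon_i)$ clipped to $[-b,b]$. By the triangle inequality, $\|\sqrt{L_t}\|_*$ is within $|t|\{\|\phi-\phi_b\|_2+o(1)\}$ in $L^2$ of
\[
\|1+tx_i\phi_b/2\|_*=1+tx_i\E(\phi_b\mid e_i,z_i)/2+O(t^2b^2).
\]
None of these bounds involves the response laws. Letting $t\to0$ and then $b\to\infty$, and using \eqref{eq:proj}, proves \eqref{eq:dqm}.

Take $t=h/\sqrt J$ and $Y_i=2(\sqrt{\Lambda_{i,t}}-1)$. Note that $\E Y_i=-\E Y_i^2/4-(1-\E\Lambda_{i,t})$. By \eqref{eq:dqm} and uniform integrability,
\[
\sum_iY_i=\frac h{\sqrt J}\sum_ix_i\psi_i^*-\frac{h^2}4+o_p(1),\qquad\sum_iY_i^2=h^2+o_p(1),\qquad\max_i|Y_i|=o_p(1).
\]
Hence $\sum_i\log\Lambda_{i,t}=hJ^{-1/2}\sum_ix_i\psi_i^*-h^2/2+o_p(1)$. This is local asymptotic normality with unit information, and (E2) is H\'ajek's convolution theorem \cite{hajek}.

\subsection{Proof of Corollary \ref{cor:joint}}

For each target, (E1) holds given any sequence of the other assignments, so it holds unconditionally. The score of user $i$ for target $k$ involves experiments $1,\dots,r$ only through the variables $y_{i,j}-x_{i,j}\beta_j$. It is therefore independent of $x_{i,1},\dots,x_{i,r}$, and the information does not depend on these signs. The $r$ leading terms in (E1) are thus uncorrelated. The multivariate Lindeberg--Feller theorem gives the result.

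\subsection{Proof of Proposition \ref{prop:sharp}}

An adaptive estimator converges uniformly over the class. It therefore still converges when the response laws are drawn at random from the class. We use the convolution theorem in the following form \cite[Chapter 8]{vdv}. In an i.i.d.\ model that is differentiable in quadratic mean, no regular estimator, randomized or not, has asymptotic variance below the inverse information.

(i) Let $\ell=\lceil2/\delta\rceil$. It suffices to consider $n$ divisible by $\ell$. Split the users into groups of size $\ell$, and give each group one other experiment of its own, so that $K=1+n/\ell$. Let $y_{i,k}=u_i+\alpha_k+\epsilon_{i,k}$, with standard normal noise and $\alpha_k=\pm1$. Then $\psi_i^*=(2e_i-y_{i,k}+\alpha_k)/3$ and $J=2n/3$.

Draw the $\alpha_k$ as independent uniform signs. The groups are then i.i.d., each with a finite normal mixture law given the assignments. The score of a group is $\sum_ix_i\E(\psi_i^*\mid\mathcal G)$, where $\mathcal G$ is generated by its pairs $(e_i,y_{i,k})$. The information per user is
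\[
\frac23-\frac19\E\,\Var(\alpha_k\mid\mathcal G).
\]
This is a constant below $2/3$, since the two values of $\alpha_k$ give equivalent laws. An adaptive estimator would be regular with asymptotic variance $3/2$, a contradiction.

(ii) Let $r=K-2$, and let $b(u)$ be the first $r$ binary digits of $2\Phi(|u|)-1$. Experiments $2,\dots,r+1$ report these digits. Experiment $K$ reports $1\{\omega(b(u))u>0\}$, for a function $\omega:\{0,1\}^r\to\{-1,1\}$. For every $\omega$, $z_i$ is equivalent to $b(u_i)$ together with the sign of $u_i$. So $\E\,\Var(u_i\mid z_i)\to0$, and $J/n\to1$ by Lemma \ref{lem:compare} and \eqref{eq:proj}.

Draw $\omega$ uniformly. The strings $b(u_i)$ are distinct with probability at least $1-n^22^{-r}\ge1-1/n$. On this event, the outcomes of experiment $K$ are fair coins independent of all other data. Up to $1/n$ in total variation, the data can thus be simulated from the i.i.d.\ triples $(x_i,y_i,|u_i|)$. That model is differentiable in quadratic mean by Step 5 above. Its information is $\E[\{\E(\epsilon_i\mid e_i,|u_i|)\}^2]$, which is below $1$ because $(e_i,|u_i|)$ does not determine $\epsilon_i$. An adaptive estimator would give a regular randomized estimator with asymptotic variance $1$, a contradiction.

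\subsection{Proof of Proposition \ref{prop:binary}}

The sign $x_i$ is independent of $z_i$, the folds and the data of the other fold. Hence $\check\beta$ is unbiased.

Put $\mu(u)=\E(y_i\mid u_i=u)$ and $\mu_i=\E(y_i\mid z_i)=\E\{\mu(u_i)\mid z_i\}$. For a nonrandom rule $d$, let $\Delta(d)=n^{-1}\sum_i\E(c_{d(z_i)}-\mu_i)^2$. The $\mu_i^2$ are uniformly integrable and $c_1=0$. So $\E\min_{l\le m}(c_l-\mu_i)^2\to0$ as $m\to\infty$, uniformly in $i$ and $n$. Apply Lemma \ref{lem:votes} to $U_l=2c_l\mu-c_l^2$, for which $\E\{U_l(u_i)\mid z_i\}=\mu_i^2-(c_l-\mu_i)^2$. This gives $\min_{\D_M}\Delta\to0$.

Inequality \eqref{eq:ulln} also holds with $y_i$ in place of $e_i$. Taking $\varphi_m(y)=2c_my-c_m^2$ and using \eqref{eq:M}, we get $\E\Delta(\check d_a)\to0$. Given the folds and the data of $T_a$, the terms $x_i(\mu_i-c_{\check d_a(z_i)})$, $i\notin T_a$, are independent with mean zero. Their variances sum to at most $n\Delta(\check d_a)$. Therefore
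\[
n\,\E(\check\beta-\beta^\circ)^2\le2\E\Delta(\check d_1)+2\E\Delta(\check d_2)\to0 .
\]

\end{document}
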